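# Constant-Factor Optimal Distributed Transient Frequency Control for Lossless, Fully Actuated, Low-Inertia Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the performance lost by distributing transient frequency control. We consider lossless, fully actuated nonlinear swing networks with a common hard frequency band and no input limits. We construct a safe, stabilizing, static Lipschitz feedback in which each bus sends two scalars to its neighbors. For constant injections and every safe initial state in the usual energy sublevel set, its infinite-horizon quadratic cost is within a fixed factor of the centralized optimum over safe inputs that keep line angles within $\pm\pi/2$. The factor depends only on stability margins and on how damping and inertia–susceptance products compare with the frequency weight in the cost. It is otherwise independent of the network, the size of the disturbance, and the width of the band. With the same parameters held fixed, we exhibit $n$-bus networks on which every monotone droop law with a minimal safety filter loses a factor of order $\sqrt n$, for an initial imbalance that may be exponentially large in $\sqrt n$.

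*Keywords:* Distributed Control; Power Systems; State Constraints; Approximation Guarantees.

## 1. Introduction

When a bus reaches its frequency limit, its controller must absorb the local power imbalance. Under a quadratic cost it is much cheaper to spread that imbalance over many buses. However, power is shifted only through frequency differences, and the safety limits restrict exactly these. The optimal way to share a disturbance is therefore determined by a nonconvex, state-constrained problem involving the whole network. This paper shows that, when inertia and damping are moderate relative to the frequency weight, an explicit rule between neighbors solves that problem up to a constant factor.

### Literature Review

Zhang and Cortés [2] combined an energy function with barrier functions to obtain a stable and safe distributed controller, and later reduced its effort with predictive layers [3, 4]. Cui, Jiang and Zhang [5] learn monotone droop curves with a stability guarantee. Decentralized safety filters for inverters are developed in [6].

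Our starting point is the work of Yuan, Zhao and Cortés [1]. They pose the constrained optimal control problem studied here and train distributed policies inside a certified class, which they enlarge with zero-sum budgets assigned through a Laplacian. They prove stability and safety, assess cost by simulation, and propose state-dependent exchanges between buses as future work. None of [1]–[6] bounds the ratio between the achieved cost and the centralized optimum. The comparisons with optimal control in [7, 8] are computed for individual instances.

Near-optimality of distributed control is known for unconstrained linear-quadratic problems under uniform regularity and graph growth conditions [9, 10]. For nonlinear constrained problems, the sensitivity bounds of [11] hold near a solution that satisfies a second-order condition and a constraint qualification. The nonlinear constrained case is left open in [9, Remark 3.11]. Those works seek a gap that vanishes as the communication radius grows, whereas we fix the radius and bound a ratio.

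We borrow several tools. Our look-ahead angle is the analogue of the capture point in legged locomotion [12]. The descent estimate follows the duality-gap argument of Frank and Wolfe [13]. The order arguments are related to the least action principle for sandpiles [14], and the exponential substitution is that of Cole and Hopf [15].

### Statement of Contributions

For the model and initial states described in the abstract, Theorem 5.5 gives a safe and stabilizing distributed feedback whose cost satisfies
$$
J\le C_*\max\Big\{1,\ \frac{\bar D^2}{\gamma},\ \frac{d\bar M}{\gamma}\Big\}\,J^\star .
$$
Here $J^\star$ is the global optimum of the nonlinear problem with frequency and line-angle constraints, and $\gamma$ is the frequency weight. The numbers $\bar D$, $\bar M$ and $d$ are the largest damping, inertia and weighted degree. The constant $C_*$ depends only on the energy margin and the largest equilibrium line angle. It is large, so the result is a scaling law and not a numerical certificate. The theorem also determines $J^\star$, up to the same factor, from static power-flow data.

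The main new step is Lemma 5.2: the running minimum of the controller's own look-ahead angles is a valid comparison state. This limits how far local decisions can lead the network astray. Theorem 6.1 then shows that monotone droop laws with a minimal safety filter admit no such guarantee, even when each bus is tuned to the network.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms and $\mathbf 1$ for the all-ones vector. Let $s_+=\max\{s,0\}$, and let $[s]_a^b$ be the projection of $s$ onto $[a,b]$. Scalar functions and inequalities apply to vectors componentwise. The letter $C$ denotes universal constants that may change between occurrences.

### 2.2. Graph theory

The network is a connected graph with $n$ buses and incidence matrix $B$. A line $k=\{i,j\}$ has susceptance $b_k=b_{ij}>0$, and $b_{ij}=0$ for non-neighbors. Set $Y=\operatorname{diag}(b_k)$ and $d=\max_i\sum_jb_{ij}$.

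Let $L$ be a Laplacian with weights $\ell_{ij}\in[0,b_{ij}]$, so that $\|L\|\le2d$. For $w,\xi\in\mathbb R^n$ and $G=\|(Lw)_+\|_1$,
$$
w^\top L\xi\le\big(\max_i\xi_i-\min_i\xi_i\big)G,\qquad \ell_{ij}|w_i-w_j|\le G. \tag{1}
$$
The first inequality holds because $\mathbf 1^\top Lw=0$. For the second, suppose $w_i>w_j$ and sum $Lw$ over $\{l:w_l\ge w_i\}$. The result is a sum of nonnegative terms over a cut that contains $\{i,j\}$.

### 2.3. Power network dynamics

The swing equations are
$$
\dot\theta=\omega,\qquad M\dot\omega=-D\omega-BY\sin\lambda+p+u,\qquad\lambda=B^\top\theta, \tag{2}
$$
where $M$ and $D$ are positive diagonal matrices with largest entries $\bar M$ and $\bar D$. Angles are real numbers, and only their differences matter. We assume $p=BY\sin\lambda^\infty$ for some $\lambda^\infty\in\operatorname{Range}(B^\top)$ with $\|\lambda^\infty\|_\infty<\pi/2$.

Let $\operatorname{sn}s=\sin\big([s]_{-\pi/2}^{\pi/2}\big)$. This function is nondecreasing and has a 1-Lipschitz derivative. Define the *imbalance* and the potential energy by
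$$
q(\theta)=p-BY\operatorname{sn}\lambda,\qquad U(\theta)=\sum_kb_ka_k(\lambda_k),\qquad a_k(s)=\int_{\lambda_k^\infty}^{s}(\operatorname{sn}r-\sin\lambda_k^\infty)\,dr .
$$
The function $U$ is nonnegative and convex, with $\nabla U=-q$. Its Hessian $L(\theta)$ is the Laplacian with weights $b_k\operatorname{sn}'\lambda_k$. Since $U\ge0$ and $\nabla U$ is $2d$-Lipschitz,
$$
\|q\|^2\le4dU,\qquad\text{and hence $\sqrt U$ is $\sqrt d$-Lipschitz.} \tag{3}
$$
Monotonicity of $\operatorname{sn}$ gives the comparison rule
$$
\theta\le\theta',\quad\theta_i=\theta_i'\quad\Longrightarrow\quad q_i(\theta)\le q_i(\theta'). \tag{4}
$$

Let $T=\frac12\omega^\top M\omega$ and $V=U(\theta)+T$. The critical energy $c=\min_{k,\pm}b_ka_k(\pm\pi/2)$ satisfies $0<c\le\min_kb_k\le d$. If $U(\theta)<c$, then $\|\lambda\|_\infty<\pi/2$, so $\operatorname{sn}\lambda=\sin\lambda$. For a fixed $\beta>1$, the region certified in [1, 2] is
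$$
\mathcal J_\beta=\{(\theta,\omega):V\le c/\beta\}.
$$
Let $\nu>0$ be the least value of $\cos\lambda_k$ over all lines and all $\theta$ with $U(\theta)\le c/\sqrt\beta$. Such angles satisfy $a_k(\lambda_k)\le a_k(\pm\pi/2)/\sqrt\beta$, a condition in which no susceptance appears. Thus $\nu$ has a positive lower bound that depends only on $\beta$ and $\|\lambda^\infty\|_\infty$.

## 3. Problem Formulation

A disturbance has ended and left the network at $x_0=(\theta_0,\omega_0)\in\mathcal J_\beta$, with $\|\omega_0\|_\infty\le\bar\omega$. Write $V_0=V(x_0)$. An input is *feasible* if
$$
\|\omega(t)\|_\infty\le\bar\omega\ \text{ and }\ \|\lambda(t)\|_\infty\le\frac\pi2\ \text{ for all }t\ge0,\qquad\lim_{t\to\infty}(\lambda,\omega)=(\lambda^\infty,0).
$$
For $\gamma>0$, define
$$
J(u)=\int_0^\infty\big(\gamma\|\omega\|^2+\|u\|^2\big)\,dt,\qquad J^\star=\inf_{u\text{ feasible}}J(u). \tag{5}
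$$
This is the problem of [1] on an infinite horizon, with the line-angle constraint made explicit. Every policy certified in [1] satisfies that constraint. The competing input may use the entire model and state, and it need not decrease any energy function.

We seek a distributed feedback for which $J/J^\star$ is bounded uniformly in the network, $x_0$ and $\bar\omega$. Energy dissipation alone does not give this. It controls the integral of $|u_i\omega_i|$, while the cost contains $u_i^2$. At a bus held at its limit, the two differ by the unbounded factor $|u_i|/\bar\omega$.

## 4. Construction of the Control Policy

We first give conditions for safety and stability, and then use the remaining freedom to share the imbalance. Fix
$$
\epsilon=\min\{1,\beta^{1/8}-1\},\qquad\kappa=\max\Big\{\sqrt\gamma,\ \bar D,\ \frac{\sqrt{2d\bar M}}{\epsilon}\Big\}. \tag{6}
$$

### 4.1. Condition for frequency invariance

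Define the *look-ahead angle* $\psi=\theta+M\omega/\kappa$. Given a frequency command $v$, Lipschitz in $B^\top\psi$, apply
$$
u=D\omega+BY\sin\lambda-p+\kappa(v-\omega). \tag{7}
$$
As in [1, 2], each bus knows its own injection and line flows. The closed loop is
$$
\dot\psi=v,\qquad M\dot\omega=\kappa(v-\omega). \tag{8}
$$

**Lemma 4.1** *(Frequency invariance).* If $\|v\|_\infty\le\bar\omega$, then $[-\bar\omega,\bar\omega]$ is forward invariant for each $\omega_i$. This remains true when $p$ varies in time.

*Proof.* Equation (8) holds for any $p(t)$. It makes $\omega_i(t)$ a weighted average of $\omega_i(0)$ and past values of $v_i$. ∎

### 4.2. Condition for asymptotic stability

We require each look-ahead angle to move in the direction of its own imbalance:
$$
v_i=\zeta_i\,\big[q_i(\psi)/\kappa\big]_{-\bar\omega}^{\bar\omega}\quad\text{for some state-dependent }\zeta_i\in[\tfrac18,1]. \tag{9}
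$$

**Lemma 4.2** *(Stability).* Suppose (9) holds, and let $W=U(\psi)+T$. Then
$$
-2\dot W\ge q(\psi)^\top v+\kappa\|\omega\|^2+\kappa\|v-\omega\|^2, \tag{10}
$$
and $(\lambda^\infty,0)$ is globally asymptotically stable. If $x_0\in\mathcal J_\beta$, then $W(0)\le4V_0$, and both $U(\psi(t))$ and $V(t)$ are at most $c/\sqrt\beta$ for all $t\ge0$.

*Proof.* By (8),
$$
\dot W=-q(\psi)^\top v+\frac\kappa2\big(\|v\|^2-\|\omega\|^2-\|v-\omega\|^2\big).
$$
Condition (9) gives $\kappa v_i^2\le q_i(\psi)v_i$, and (10) follows. The right side of (10) vanishes only if $\omega=0$ and $q(\psi)=0$. By convexity of $U$, this happens only at the equilibrium. Since $W$ is positive definite and proper in $(\lambda,\omega)$, global asymptotic stability follows.

By (3) and (6),
$$
\big|\sqrt{U(\psi)}-\sqrt{U(\theta)}\big|\le\sqrt d\,\|M\omega\|/\kappa\le\epsilon\sqrt T.
$$
Hence $W\le(1+\epsilon)^2V$ and $V\le(1+\epsilon)^2W$. The remaining claims follow because $W$ is nonincreasing, $\epsilon\le1$ and $(1+\epsilon)^4\le\sqrt\beta$. ∎

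### 4.3. Distributed assignment of the frequency band

If two adjacent buses both run at the limit, the flow between them does not change. We therefore reserve most of the band for buses that are more overloaded than the weighted average of their neighbors. Define the *overloads* and their local differences by
$$
w^\pm=\big(\pm q(\psi)-\kappa\bar\omega\mathbf 1\big)_+,\qquad z^\pm=L(\psi)\,w^\pm .
$$
With $g=d/(\kappa\bar\omega)^3$, set
$$
v_i=\big[q_i(\psi)/\kappa\big]_{-\bar\omega/8}^{\bar\omega/8}+\frac{7\bar\omega}8\Big([gz_i^+]_0^1-[gz_i^-]_0^1\Big). \tag{11}
$$

Bus $i$ measures its incident line angles and receives $M_j\omega_j$ and $q_j(\psi)$ from each neighbor $j$. Its input thus depends on states within two hops. It is Lipschitz in the maximum norm, with a constant depending only on $d$, $\kappa$ and $\bar\omega$. The use of a Laplacian to compare local quantities follows the budget mechanism of [1]. Here those quantities depend on the state, and the resource being assigned is the frequency band.

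**Proposition 4.3** *(Decay of the overload).* The command (11) satisfies (9). Let $F=\|w^+\|^2$ and $G=\|(z^+)_+\|_1$, and let $n_+$ be the number of buses with $w_i^+>0$. Along (8), $F$ is continuously differentiable and nonincreasing, and
$$
G\le-\frac4{7\bar\omega}\dot F+\frac{n_+}{4g}. \tag{12}
$$

*Proof.* If $w_i^\pm=0$, then $z_i^\pm\le0$. So the term $[gz_i^\pm]_0^1$ is nonzero only when $\pm q_i(\psi)>\kappa\bar\omega$, which gives (9).

Since $\frac d{dt}q(\psi)=-L(\psi)v$, we have $\dot F=-2(z^+)^\top v$. The first term of (11) contributes a nonnegative amount to $(z^+)^\top v=(w^+)^\top L(\psi)v$, because it and $w_i^+$ are nondecreasing functions of $q_i(\psi)$ that do not depend on $i$. The term containing $z^-$ also contributes a nonnegative amount, because $z_i^->0$ implies $w_i^+=0$ and thus $z_i^+\le0$. Therefore
$$
-\dot F\ge\frac{7\bar\omega}4\sum_iz_i^+\,[gz_i^+]_0^1\ge0 .
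$$
At most $n_+$ entries of $z^+$ are positive, and $z[gz]_0^1\ge z-1/(4g)$ for $z>0$. This proves (12). ∎

## 5. Comparison with the Centralized Optimum

We compare both $J^\star$ and the cost of (11) with one static quantity. For $\eta\ge0$, let
$$
S_\theta(\eta)=\min\Big\{\frac{\|\theta'-\theta\|_\infty}{\bar\omega}:\ \|q(\theta')\|^2\le\eta\Big\},\qquad K(\theta)=\int_0^\infty S_\theta(\eta)\,d\eta .
$$
Thus $S_\theta(\eta)$ is the least time in which angles moving at safe speeds can reduce the squared imbalance to $\eta$. It is bounded, nonincreasing, and zero for $\eta\ge\|q(\theta)\|^2$.

### 5.1. Lower bound for every feasible input

**Lemma 5.1** *(Unavoidable cost).* Every feasible input satisfies
$$
K(\theta_0)+\kappa V_0\le9\,\frac{\kappa^2}\gamma\,J(u).
$$

*Proof.* Let $I=\int_0^\infty(\kappa^2\|\omega\|^2+\|u\|^2)\,dt$. Then $I\le\kappa^2J(u)/\gamma$, and we may assume that $I$ is finite. Integrating $\dot V=\omega^\top(u-D\omega)$ gives $\kappa V_0\le\frac32I$.

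With $q=q(\theta(t))$, and using $2d\bar M\le\kappa^2$,
$$
\frac d{dt}\,q^\top M\omega=\|q\|^2+q^\top(u-D\omega)-\omega^\top L(\theta)M\omega\ge\tfrac12\|q\|^2-\|u\|^2-2\kappa^2\|\omega\|^2 .
$$
By (3), $|q^\top M\omega|\le\sqrt{8d\bar MUT}\le\kappa V$. Integration yields $\int_0^\infty\|q\|^2dt\le2\kappa V_0+4I\le7I$.

Finally, $\|\theta(t)-\theta_0\|_\infty\le\bar\omega t$. Hence $\|q(\theta(t))\|^2>\eta$ for all $t<S_{\theta_0}(\eta)$. Integrating over $\eta$ gives $K(\theta_0)\le\int_0^\infty\|q\|^2dt$. ∎

### 5.2. Comparison states and the rate of descent

A nearby state with small imbalance forces fast descent of $F$. The difficulty is that the controller may move away from that state. Relative angles can drift at the rate $2\bar\omega$, which would give at best the nonintegrable decay $F=O(1/t)$. The next result halves the drift.

**Lemma 5.2** *(Lower envelope of the trajectory).* Suppose (8) and (9) hold, and let $\|\theta'-\psi(0)\|_\infty\le\bar\omega s$. For every $t\ge0$ and $R\ge\bar\omega(t+2s)$, there is $e\in[0,R]^n$ such that
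$$
q(\psi(t)+e)\le q(\theta')_+ .
$$

*Proof.* Let $\theta''=\theta'-\bar\omega s\mathbf 1$. Then $q(\theta'')=q(\theta')$ and $\psi(0)-2\bar\omega s\mathbf 1\le\theta''\le\psi(0)$. Define
$$
\underline\psi_i=\min\Big\{\theta_i'',\ \min_{0\le\tau\le t}\psi_i(\tau)\Big\}.
$$
If $\underline\psi_i=\theta''_i$, then (4) gives $q_i(\underline\psi)\le q_i(\theta')$.

Otherwise $\underline\psi_i<\psi_i(0)$. Let $\tau\in(0,t]$ be the first time at which $\psi_i(\tau)=\underline\psi_i$. There are times arbitrarily close to $\tau$ at which $\dot\psi_i<0$. By (9) and continuity, $q_i(\psi(\tau))\le0$. Since $\underline\psi\le\psi(\tau)$ with equality at $i$, (4) gives $q_i(\underline\psi)\le0$.

Thus $q(\underline\psi)\le q(\theta')_+$. Also $0\le\psi_i(t)-\underline\psi_i\le\bar\omega(t+2s)$ for every $i$. Take $e=\underline\psi-\psi(t)+R\mathbf 1$. ∎

We next turn a comparison state into a lower bound on $G$. This requires care because the power flow is nonlinear. An exponential substitution absorbs the nonlinearity for small $R$, and the energy bound makes it negligible for large $R$.

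**Lemma 5.3** *(Nonlinear duality gap).* Let $U(\psi)\le c/\sqrt\beta$, and define $w=w^+$ and $G$ at $\psi$ as above. Suppose $q(\psi+e)\le h$, where $h\ge0$ and $e\in[0,R]^n$. If $R\le\nu/8$ or $R\ge24/\nu^2$, then
$$
\|w\|^2\le\tfrac43\,w^\top h+\tfrac76\,RG. \tag{13}
$$

*Proof.* Write $L=L(\psi)$ and $\psi_{ij}=\psi_i-\psi_j$. On every line, $\cos\psi_{ij}\ge\nu$.

*Case $R\le\nu/8$.* Let $\alpha=2/\nu$, so that $\alpha R\le1/4$, and put
$$
\xi_i=-\alpha^{-1}\exp\big(\alpha(R-e_i)\big).
$$
For $|x|\le1/4$ we have $\exp(x)-1\ge x+x^2/4$. Hence, with $\delta=e_i-e_j$,
$$
\cos\psi_{ij}\,\frac{\exp(\alpha\delta)-1}\alpha\ge\delta\cos\psi_{ij}+\frac{\delta^2}2\ge\operatorname{sn}(\psi_{ij}+\delta)-\operatorname{sn}\psi_{ij}.
$$
Multiply by $b_{ij}\exp(\alpha(R-e_i))$ and sum over $j$. This gives
$$
(L\xi)_i\ge\exp\big(\alpha(R-e_i)\big)\,\big(q_i(\psi)-h_i\big).
$$
The exponential factor lies in $[1,\frac43]$, and $q_i(\psi)\ge w_i$ wherever $w_i>0$. Therefore $w^\top L\xi\ge\|w\|^2-\frac43w^\top h$. The entries of $\xi$ lie in an interval of length $(\exp(\alpha R)-1)/\alpha\le\frac76R$, so (1) gives (13).

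*Case $R\ge24/\nu^2$.* Let $e'$ minimize $U(\psi+e')+h^\top e'$ over $0\le e'\le e$. Comparison with $e'=0$ gives $U(\psi+e')\le U(\psi)$. Moreover $q(\psi+e')\le h$. This follows from first-order optimality at buses with $e_i'<e_i$, and from (4) at buses with $e'_i=e_i$.

On the set $\{U\le c/\sqrt\beta\}$ we have $U\ge\frac\nu2\sum_kb_k(\lambda_k-\lambda_k^\infty)^2$. Since $c\le\min_kb_k$, it follows that $\|\lambda-\lambda^\infty\|^2\le2/\nu$ there. Applying this to $\psi$ and to $\psi+e'$ gives $\|B^\top e'\|^2\le8/\nu$. By (1), $b_{ij}|w_i-w_j|\le G/\nu$ on every line. A second-order expansion of each line flow now yields
$$
\|w\|^2-w^\top h\le w^\top\big(q(\psi)-q(\psi+e')\big)\le w^\top Le'+\frac G{2\nu}\|B^\top e'\|^2\le\Big(R+\frac4{\nu^2}\Big)G .
$$
The last factor in parentheses is at most $\frac76R$. ∎

### 5.3. Distributed, stable, safe and near-optimal control

**Proposition 5.4** *(Total overload).* Under (7) and (11), for $x_0\in\mathcal J_\beta$ and $\psi_0=\psi(0)$,
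$$
\int_0^\infty\|w^\pm\|^2dt\le C\nu^{-6}\big(K(\psi_0)+\kappa U(\psi_0)\big).
$$

*Proof.* Reversing the signs of $\theta$, $\omega$ and $p$ exchanges $w^+$ and $w^-$, so it suffices to treat $F=\|w^+\|^2$. If $U(\psi_0)=0$, then $F\equiv0$. We therefore assume $U(\psi_0)>0$.

*Step 1: duration of the overload.* By (9), $\frac d{dt}U(\psi)=-q(\psi)^\top v\le-n_+\kappa\bar\omega^2/8$. Hence
$$
\int_0^\infty n_+\,dt\le t_*:=\frac{8U(\psi_0)}{\kappa\bar\omega^2}.
$$
Since $F$ is nonincreasing and $n_+\ge1$ whenever $F>0$, we have $F(t)=0$ for $t\ge t_*$.

*Step 2: a differential inequality.* Set
$$
t_1=\frac\nu{16\bar\omega},\qquad t_2=\frac{24}{\nu^2\bar\omega},\qquad\rho=\frac{t_2}{t_1}=\frac{384}{\nu^3},\qquad s(t)=S_{\psi_0}\big(F(t)/64\big).
$$
Fix $t\notin(t_1,t_2)$ and write $s=s(t)$. If $t+2s\notin(2t_1,t_2)$, take $R=\bar\omega(t+2s)$. Otherwise $t\le t_1<2s$, and we take $R=\bar\omega t_2$. In both cases $R$ lies in a range covered by Lemma 5.3, and
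$$
t+2s\le R/\bar\omega\le t+2\rho s .
$$
By the definition of $s$, some $\theta'$ within $\bar\omega s$ of $\psi_0$ satisfies $\|q(\theta')\|\le\sqrt F/8$. Lemma 4.2 gives $U(\psi(t))\le c/\sqrt\beta$. Lemmas 5.2 and 5.3, with $h=q(\theta')_+$, then give $F\le\frac16F+\frac76RG$. By (12),
$$
F\le(t+2\rho s)\Big(-\frac45\dot F+\frac{7\bar\omega n_+}{20g}\Big). \tag{14}
$$

Let $t\le t_*$. If $s\le t_*$, then $\frac7{20}(t+2\rho s)\le\rho t_*$ in (14). If $s>t_*$, monotonicity of $S_{\psi_0}$ gives $F\le64K(\psi_0)/t_*$. In either case,
$$
F\le-\tfrac45\,t\dot F+r(t)\qquad\text{for }t\notin(t_1,t_2), \tag{15}
$$
where
$$
r=-2\rho s\dot F+\frac{\rho\bar\omega t_*n_+}g+\frac{64K(\psi_0)}{t_*}\ \text{ on }[0,t_*].
$$
For $t>t_*$, (15) holds with $r=0$.

The substitution $\eta=F/64$ gives $\int-s\dot F\,dt\le64K(\psi_0)$. Also $\bar\omega t_*^2/g=64\kappa U(\psi_0)^2/d\le64\kappa U(\psi_0)$. Thus $r\ge0$ and
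$$
X:=\int_0^\infty r\,dt\le129\rho\,\big(K(\psi_0)+\kappa U(\psi_0)\big).
$$

*Step 3: integration.* Integrating (15) by parts on $[0,t_1]$ gives $\int_0^{t_1}F\le\frac45\int_0^{t_1}F+X$, so $\int_0^{t_1}F\le5X$. Since $F$ is nonincreasing, $t_2F(t_1)\le5\rho X$. This bounds both $\int_{t_1}^{t_2}F$ and $t_2F(t_2)$. Integrating (15) by parts on $[t_2,\infty)$ gives
$$
\int_{t_2}^\infty F\le4t_2F(t_2)+5X .
$$
Altogether, $\int_0^\infty F\le(25\rho+10)X$. ∎

We can now combine the preceding results.

**Theorem 5.5** *(Distributed control within a constant factor of the optimum).* Consider the network of Section 2.3 under the feedback $u^{\rm d}$ given by (6), (7) and (11). Let $x_0\in\mathcal J_\beta$ with $\|\omega_0\|_\infty\le\bar\omega$. Then:

1. The closed-loop solution exists and is unique for all $t\ge0$, and $(\lambda^\infty,0)$ is asymptotically stable.
2. The input $u^{\rm d}$ is feasible.
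3. For a universal constant $C_0$,
$$
J^\star\le J(u^{\rm d})\le\frac{C_0}{\nu^6}\big(K(\theta_0)+\kappa V_0\big)\le\frac{9C_0}{\nu^6}\,\frac{\kappa^2}\gamma\,J^\star . \tag{16}
$$

In particular, if $\gamma\ge\max\{\bar D^2,\,2d\bar M/\epsilon^2\}$, the approximation factor is bounded in terms of $\beta$ and $\|\lambda^\infty\|_\infty$ alone.

*Proof.* The closed-loop vector field is globally Lipschitz. Statements 1 and 2 then follow from Lemmas 4.1 and 4.2 and Proposition 4.3.

Along the trajectory, $u^{\rm d}=D\omega-q(\theta)+\kappa(v-\omega)$. Since $\|q(\theta)-q(\psi)\|\le2d\bar M\|\omega\|/\kappa\le\kappa\|\omega\|$,
$$
\|u^{\rm d}\|\le\|q(\psi)\|+2\kappa\|\omega\|+\kappa\|v-\omega\|.
$$
Considering the cases $|q_i(\psi)|\le\kappa\bar\omega$ and $|q_i(\psi)|>\kappa\bar\omega$ in (9) gives
$$
q_i(\psi)^2\le(w_i^+)^2+(w_i^-)^2+16\kappa\,q_i(\psi)v_i .
$$
Together with (10) and $\gamma\le\kappa^2$, these imply
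$$
\gamma\|\omega\|^2+\|u^{\rm d}\|^2\le2\|w^+\|^2+2\|w^-\|^2-64\kappa\dot W .
$$
By Proposition 5.4, $J(u^{\rm d})\le C\nu^{-6}\big(K(\psi_0)+\kappa W(0)\big)$.

Next, $\|\psi_0-\theta_0\|_\infty\le\bar\omega\bar M/\kappa$, so $S_{\psi_0}\le S_{\theta_0}+\bar M/\kappa$. The function $S_{\psi_0}$ vanishes beyond $\|q(\psi_0)\|^2\le4dW(0)$. Hence $K(\psi_0)\le K(\theta_0)+2\kappa W(0)$. Since $W(0)\le4V_0$, the middle inequality of (16) follows. The last inequality is Lemma 5.1. ∎

**Remark 5.6** *(Unequal limits).* Suppose the safe interval of each bus contains $[-\bar\omega,\bar\omega]$ and lies in $[-\chi\bar\omega,\chi\bar\omega]$. The same feedback is safe, and the approximation factor grows by at most $\chi$. Only the last step of Lemma 5.1 and the bound on $\psi_0-\theta_0$ change. A synchronous frequency $\omega^\infty$ strictly inside the limits reduces to this case, by subtracting it and replacing $p$ with $p-\omega^\infty D\mathbf 1$. •

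**Remark 5.7** *(Relation to budgets).* The feedback lies outside the class of [1], because it has no dead zone and may increase $V$. For the shifted energy $W$, the inequality behind (10) holds bus by bus. Stability therefore needs no exchange of dissipation. The exchange in (11) serves only to reduce the cost. •

## 6. Case Study: Networks on Which Droop Is Not Enough

A *filtered monotone droop law* is $u_i=-f_i(\omega_i)-\pi_i$, where $f_i$ is continuous and nondecreasing with $f_i(0)=0$. The filter term $\pi_i$ keeps $|\omega_i|\le\bar\omega$, vanishes when $|\omega_i|<\bar\omega$, and satisfies $\pi_i\omega_i\ge0$. This class contains the controllers of [5] followed by the least restrictive safety filter. The curves may differ between buses and may be chosen with full knowledge of the network.

**Theorem 6.1** *(Unbounded loss of monotone droop).* There is a universal $c_0>0$ with the following property. For each $n=2\cdot4^k$ with $k\ge1$, there is an $n$-bus network with $\lambda^\infty=0$, $\beta=2$ and $\kappa=\gamma=\bar\omega=1$ on which every filtered monotone droop law $u$ satisfies
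$$
J(u)\ge c_0\sqrt n\;J(u^{\rm d})>0
$$
for some $x_0\in\mathcal J_2$ with $\omega_0=0$ and $\|q(\theta_0)\|_\infty\le10^{\sqrt n}$.

*Proof. Step 1: the network.* Take $N=4^k$ *core* buses, indexed by $\{1,2,3,4\}^k$. A *block of level $l$* consists of the $4^l$ buses that share their first $k-l$ letters. Let $E_l$ average over these blocks, so that $E_0=I$. Give the core the Laplacian
$$
L_c=\sum_{l=1}^k8^{-l}(I-E_l).
$$
Attach one leaf to each core bus by a line of weight $N^{-2}$, and call the resulting Laplacian $\hat L$. The susceptances are $\Lambda$ times these weights, so $d\le\Lambda$. Set $p=0$, $D=I$ and $M=\mu I$.

Let $\sigma=8^{k+2^k}\le10^{\sqrt n}$. Apply the inverse function theorem to $q/\Lambda$ on $\mathbf 1^\perp$. For $\Lambda$ large, every $y\perp\mathbf 1$ with $\|y\|_\infty\le\sigma$ equals $q(\theta(y))$ for an angle vector satisfying
$$
\|\Lambda\theta(y)+\hat L^\dagger y\|_\infty\le1,\qquad U(\theta(y))\le c/2. \tag{17}
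$$
The second bound holds because $U(\theta(y))=O(1/\Lambda)$, while $c$ is proportional to $\Lambda$. Fix such a $\Lambda$. Then choose $\mu$ so small that $\kappa=1$ and $n\mu\Lambda\le1$.

*Step 2: a nearly flat frequency profile.* Given the droop law, let $\varphi_i$ be the inverse of $s\mapsto s+f_i(s)$, clipped to $[-1,1]$. It is continuous and nondecreasing, with $\varphi_i(0)=0$. With $\eta_i=\omega_i-u_i$, the closed loop reads
$$
\mu\dot\omega=q(\theta)-\eta,\qquad\omega_i=\varphi_i(\eta_i).
$$
Here $\sin$ and $\operatorname{sn}$ agree because $V$ is nonincreasing.

Let $\Omega_m$ be the minimum of $\varphi_i(8^m)$ over the core. This sequence is nondecreasing and lies in $[0,1]$. Averaging over $m=k+1,\dots,k+2^k$ gives an $m$ with
$$
\sum_{l=0}^{k-1}2^{-l/2}\,(\Omega_{m-l}-\Omega_{m-l-1})\le4\cdot2^{-k}. \tag{18}
$$
Put $h=8^m$, so that $h\ge\max\{64,8N\}$. Choose a core bus $o$ with $\varphi_o(h)=\Omega_m$. Let $A_l$ be the block of level $l$ containing $o$, and let $l(i)$ be the least $l$ with $i\in A_l$.

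Set $y_o=h$. For every other core bus, continuity provides $y_i\in[0,8^{-l(i)}h]$ with $\varphi_i(y_i)=\Omega_{m-l(i)}$. The core total $H$ is at most $2h$. Put $y_i=-H/N$ on the leaves. Take $\theta_0=\theta(y)$ and $\omega_0=0$, and define $\omega_i^{\rm r}=\varphi_i(y_i)$.

On the core,
$$
\omega^{\rm r}=\Omega_{m-k}\mathbf 1+\sum_{l=0}^{k-1}(\Omega_{m-l}-\Omega_{m-l-1})\mathbf 1_{A_l},\qquad\mathbf 1_{A_l}^\top L_c\mathbf 1_{A_l}\le\frac{2^{-l}}7 .
$$
The leaf lines contribute at most $4/N$ to $(\omega^{\rm r})^\top\hat L\omega^{\rm r}$. By (18) and the triangle inequality for the seminorm of $L_c$,
$$
(\omega^{\rm r})^\top\hat L\,\omega^{\rm r}\le\big(\tfrac{16}7+4\big)4^{-k}\le9\cdot4^{-k}. \tag{19}
$$

*Step 3: the droop law is expensive.* Consider the relative energy
$$
\mathcal E=U(\theta)-U(\theta_0)+y^\top(\theta-\theta_0)+\frac\mu2\|\omega-\omega^{\rm r}\|^2 .
$$
Monotonicity of each $\varphi_i$ gives
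$$
\dot{\mathcal E}=(y-q)^\top\omega^{\rm r}-(\omega-\omega^{\rm r})^\top(\eta-y)\le(y-q)^\top\omega^{\rm r}.
$$
Write $y-q=BY\delta$, where $\delta=\operatorname{sn}\lambda-\operatorname{sn}\lambda(0)$. Since $0\le\operatorname{sn}'\le1$, we have $\delta^\top Y\delta\le2\mathcal E$. By Cauchy–Schwarz and (19),
$$
\dot{\mathcal E}\le3\cdot2^{-k}\sqrt{2\Lambda\mathcal E},\qquad|q_o-h|\le\sqrt{2\Lambda\mathcal E}.
$$
As $2\Lambda\mathcal E(0)\le n\mu\Lambda\le1$, it follows that $|q_o-h|\le1+3\cdot2^{-k}\Lambda t$.

Let $t_0=2^kh/(12\Lambda)$, which exceeds $\mu$. On $[0,t_0]$ we have $q_o\ge\frac34h-1$. Since $u_o=\mu\dot\omega_o+\omega_o-q_o$,
$$
-\int_0^{t_0}u_o\,dt\ge t_0\big(\tfrac34h-2\big)-\mu\ge\frac{t_0h}2 .
$$
Cauchy–Schwarz now gives
$$
J(u)\ge\frac{t_0h^2}4=\frac{2^kh^3}{48\Lambda}. \tag{20}
$$

*Step 4: sharing is cheap.* Let $y_c$ be the core part of $y$. Obtain $y^{(j)}$ from $y$ by replacing $y_c$ with $E_jy_c$. Then
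$$
\|y^{(j)}\|^2\le H^24^{-j}+H^2/N\le8h^24^{-j}.
$$
The range of $E_{l-1}-E_l$ is an eigenspace of $L_c$ with eigenvalue at least $8^{-l}$, and $\|(E_{l-1}-E_l)y_c\|_\infty\le8h\,4^{-l}$. Sum over $l\le j$, and give each leaf the value of its core bus. This yields
$$
y-y^{(j)}=\hat L\xi^{(j)},\qquad\|\xi^{(j)}\|_\infty\le16h\,2^j .
$$
Also $y^{(k)}=\hat L\xi$, where $\xi$ equals $HN$ on the core and $0$ on the leaves.

By (17), after uniform shifts of the angles, a state with imbalance $y^{(j)}$ lies within $17h2^j/\Lambda$ of $\theta_0$ in the maximum norm. An equilibrium lies within $19hN/\Lambda$. Hence
$$
K(\theta_0)\le\sum_{j=1}^k8h^24^{1-j}\cdot\frac{17h2^j}\Lambda+\frac{8h^2}N\cdot\frac{19hN}\Lambda\le\frac{696h^3}\Lambda .
$$
By convexity of $U$, $V_0\le\|y\|_1\cdot19hN/\Lambda\le10h^3/\Lambda$. In this network $\nu\ge1-1/\sqrt2$, so Theorem 5.5 gives $J(u^{\rm d})\le Ch^3/\Lambda$. This cost is positive by Lemma 5.1. Comparison with (20) completes the proof, since $2^k=\sqrt{n/2}$. ∎

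In terms of the largest allowed imbalance, the loss in Theorem 6.1 is logarithmic. The theorem does not cover controllers with memory, or the non-monotone curves and gradual filters that [1] also allows.

## 7. Conclusions

For lossless, fully actuated swing networks, comparing overloads between neighbors is enough to approximate the safe centralized optimum. The guarantee holds on the energy sublevel set, against inputs that keep line angles within $\pm\pi/2$. For fixed stability margins and fixed $\kappa^2/\gamma$, the factor is uniform in the network, the disturbance and the frequency band. Filtered monotone droop has no such factor.

Several questions remain open. We have not optimized $C_0$ or shown that the dependence on $\kappa^2/\gamma$ is necessary. The gain $g$ is independent of the network size but grows as the band narrows. Safety holds during time-varying disturbances, whereas the cost guarantee starts once the injections are constant. Input limits, communication delays and line losses are not treated.
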